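# THE PRICE OF INTERPLAY: HOW MUCH A TRANSDUCTIVE GNN MUST MEMORIZE TO FAVOR NODES NEAR ITS TRAINING SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph Neural Networks (GNNs) tend to err more often on test nodes far from the training nodes, a phenomenon known as structure imbalance. Far nodes also tend to have small neighborhoods, so part of the imbalance would appear even if distance were measured to a *placebo* set of nodes never used in training. We ask how much information about its training set a model must store to produce the remaining part. Suppose that $m$ of $n$ nodes are sampled for training, $n/m\to\infty$, and each $L$-hop ball contains $k\asymp1$ training nodes on average. On regular graphs of large girth, the least information that makes the error rate of far nodes exceed the placebo rate by $\delta$ is

$$\Big(\frac1k\ln\frac1{1-\delta}+o(1)\Big)\,m\ln\frac nm\quad\text{nats}.$$

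This is a constant fraction of the entropy of the training set, whereas standard information-theoretic bounds give only $\Omega(m)$. The optimum is attained by storing some training nodes verbatim. The result follows from a comparison theorem that holds on every graph and also covers stochastic block models. For graphs with equal ball sizes, we further show that $O(m)$ nats can produce a constant imbalance if and only if a clustering coefficient stays bounded away from zero.

## 1 INTRODUCTION

GNNs are widely used for transductive node classification (Kipf & Welling, 2017), and their accuracy varies across the graph. In particular, it falls with distance from the training set (Ma et al., 2021; Han et al., 2023). Sun et al. (2024) call this *structure imbalance*. They interpret it through a PAC-Bayesian bound involving the *$L$-hop interplay* between training and test nodes. They also observe lower accuracy at low-degree nodes, which they ascribe to weaker interplay.

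The explanation could run in the other direction. A low-degree node may be hard to classify under every split, and it is also more likely to be far from a random set. A placebo separates the two effects: keep the trained model, draw a second set of nodes independently, and group the test nodes by their distance to that set. We call the difference between the real and placebo results the *genuine imbalance*. It can be nonzero only if the model carries information about its training set. **How much information does a given genuine imbalance require?** To our knowledge, this has not been asked before. Table 1 compares our answer with existing results.

Table 1: Results on structure imbalance. The last column is the information needed for a fixed genuine imbalance when $k\asymp1$.

| Works | Analysis framework | Split | Information needed |
|---|---|---|---|
| Ma et al. (2021); Sun et al. (2024) | PAC-Bayesian | Fixed | not studied |
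| Xu & Raginsky (2017), applied as in Lemma 1 | Mutual information | Random | $\Omega(m)$ |
| This paper, clustered graphs | Mutual information | Random | $\Theta(m)$ |
| This paper, tree-like graphs | Comparison with a memorizer | Random | $\Theta(m\ln(n/m))$, with exact constant |

**Theory perspective:** we compare an arbitrary learner with a *verbatim memorizer*, which keeps some training nodes and is correct exactly in their neighborhoods (Theorem 1). On tree-like graphs, no learner produces asymptotically more genuine imbalance than a memorizer with the same information. Small amounts of information about many training nodes average out across neighborhoods. Only nodes that are almost identified contribute.

**Technical perspective:** we give learners that attain the bounds. Memorizers are optimal on tree-like graphs. On clustered graphs, one bit per neighborhood produces a constant imbalance. On ring lattices, a linear GCN trained by one gradient step attains the optimal rate. **Our contributions are:**

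**1) Exact price:** We determine the asymptotic trade-off between information and genuine imbalance on tree-like graphs, for arbitrary architectures (Theorem 3).

**2) Structural dichotomy:** Among graphs with equal ball sizes, we characterize those on which a constant imbalance costs only $O(m)$ nats (Theorem 4).

**3) All interplay groups:** For fixed $L$, vanishing clustering forces superlinear information for every way of grouping nodes by their interplay (Theorem 2).

## 2 BOUNDING STRUCTURE IMBALANCE VIA INFORMATION-THEORETIC ANALYSIS

### 2.1 PROBLEM SETUP AND PRELIMINARIES

**Transductive node classification.** Let $G=(V,E)$ be an undirected graph on $n$ nodes, with fixed features and labels. The training sample $S=(s_1,\dots,s_m)$ consists of $m\le n$ independent uniform nodes. Training produces a classifier whose loss at node $v$ is $\ell_v\in[0,1]$.

Only the loss vector $\ell$ matters below, so a *learner* is any conditional distribution of $\ell$ given $S$. Its *information* is the mutual information $I=I(S;\ell)$, in nats. If the classifier is described by $\beta$ bits, then $I\le\beta\ln2$. If it is drawn from a posterior $Q_S$, then

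$$I\le\mathbb E\,\mathcal D_{KL}(Q_S\|Q_0)\tag{1}$$

for every prior $Q_0$ chosen independently of $S$.

**Notation.** For $x,y\in\mathbb R^V$, write $\langle x\rangle=\frac1n\sum_vx_v$ and $\langle x,y\rangle=\langle xy\rangle$. The norms are $\|x\|_1=\langle|x|\rangle$ and $\|x\|^2=\langle x^2\rangle$.

Fix a radius $L\ge1$, which need not be the network depth. Let $B(v)=\{t:\operatorname{dist}(v,t)\le L\}$, and put

$$b=\max_v|B(v)|,\qquad k=\frac{mb}{n},\qquad \mathbf M_{vt}=\mathbb 1[t\in B(v)],\qquad \mathbf P=\mathbf M/b .$$

The matrix $\mathbf P$ is symmetric and nonnegative, with row sums at most one.

**Interplay and the placebo.** The $L$-hop interplay of node $v$ is

$$\mathcal I_L(v;S)=\frac1m\sum_{i=1}^m\big(L+1-\operatorname{dist}(v,s_i)\big)_+ .$$

Its average over test nodes is the quantity defined by Sun et al. (2024). Call $v$ *far* if its interplay is zero, and let $Z_v=Z_v(S)$ indicate this event. Its probability is $\pi_v=(1-|B(v)|/n)^m$.

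**Definition 1 (Genuine imbalance)** *Let $S'$ be a copy of $S$ independent of $(S,\ell)$. The genuine imbalance of a learner is*

$$\Delta=\mathbb E\langle\ell,Z(S)-Z(S')\rangle=\mathbb E\langle\ell,Z-\pi\rangle .\tag{2}$$

*The price of an excess error rate $\delta$ is $\operatorname{Price}(\delta)=\inf\{I:\Delta\ge\delta\langle\pi\rangle\}$, where the infimum is over learners.*

The ratio $\Delta/\langle\pi\rangle$ is the error rate of the real far group minus that of the placebo far group, both pooled over splits. Excluding the sampled nodes from evaluation changes $\Delta$ by at most $m/n$.

The placebo error rate is $\langle\pi,\mathbb E\ell\rangle/\langle\pi\rangle$. It weights nodes only by the sizes of their balls, so for $L=1$ it is determined by the degree distribution and the curve of accuracy against degree.

### 2.2 THE DERIVED STRUCTURE-AWARE BOUNDS

**The standard bound.** Bounded differences and the argument of Xu & Raginsky (2017) give the following baseline.

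**Lemma 1** *Every learner satisfies $|\Delta|\le k\sqrt{I/(2m)}$.*

For $k\asymp1$, this becomes vacuous once $I/m$ exceeds a constant. To go further, we count the training nodes that the learner nearly identifies.

**Definition 2 (Exposure)** *Let $\mathcal F_i=\sigma(\ell,s_1,\dots,s_i)$ and $q_i(t)=n\Pr(s_i=t\mid\mathcal F_{i-1})$. For $\Lambda>1$, put*

$$H_i=\{t:q_i(t)>\Lambda\},\qquad \rho_\Lambda=\frac1m\sum_{i=1}^m\Pr(s_i\in H_i).$$

Thus $H_i$ is a list of at most $n/\Lambda$ guesses for the next training node, and $\rho_\Lambda$ is its average success probability.

**Lemma 2** *Every learner satisfies $\rho_\Lambda\le(I/m+\ln2)/\ln\Lambda$.*

**Comparison with verbatim memorization.** Define

$$J(x)=\big\langle\pi,\,1-e^{-k\mathbf Px}\big\rangle,\qquad \Psi(\rho)=\max\{J(x):x\in[0,1]^V,\ \langle x\rangle\le\rho\},\tag{3}$$

where the exponential acts entrywise. Section 3 shows that keeping each training node $t$ with probability $x_t$ achieves $\Delta\ge J(x)$. If all balls have size $b$, Jensen's inequality gives

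$$\Psi(\rho)=(1-k/m)^m\,(1-e^{-k\rho}),\qquad 0\le\rho\le1.\tag{4}$$

Let $R(\lambda)$ be the number of eigenvalues of $\mathbf P$ with absolute value greater than $\lambda$.

**Theorem 1 (Comparison with a memorizer)** *For every graph, every learner, and all $\lambda\in(0,1)$ and $\Lambda>1$,*

$$\Delta\le\Psi(\rho_\Lambda)+12k\lambda\sqrt\Lambda+5k\sqrt{\frac{(R(\lambda)+1)\ln(5/\lambda)}{m}} .\tag{5}$$

The proof, in Appendix B.2, has three parts. A supermartingale removes the loss vector and leaves only the posterior intensity of the unexposed nodes. A minimax argument replaces that intensity by a thinning of the uniform distribution. A covering argument then shows that this thinning is nearly uncorrelated with which nodes are far.

**General interplay groups.** Let $g_v(S)\in[0,1]$ be any function of the numbers of training nodes at distances $0,\dots,L$ from $v$. Examples are the indicators of $\operatorname{dist}(v,S)=j$ for $j\le L$, and of $\mathcal I_L(v;S)$ lying in a given interval. Define

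$$\Delta_g=\mathbb E\langle\ell,g(S)-g(S')\rangle,\qquad c=\frac{\operatorname{tr}\mathbf M^4}{nb^3}\in(0,1].$$

We call $c$ the *clustering coefficient*. If all balls have size $b$, it is the mean of $|B(u)\cap B(v)|/b$ for independent uniform nodes $u,v$ of a random ball.

**Theorem 2 (Low clustering forces superlinear information)** *For every graph with $c<1$, every learner, and every such $g$,*

$$|\Delta_g|\le\frac{10k\,(I/m+\ln2)}{\ln(1/c)}+c^{1/10}\Big(8k\sqrt{L+1}+\sqrt{8k\ln(5/c)}\Big).\tag{6}$$

For example, let $L=1$ and suppose that $G$ has no 4-cycle. Balls with distinct centers then share at most three nodes, so

$$\operatorname{tr}\mathbf M^4=\sum_{u,v}|B(u)\cap B(v)|^2\le4nb^2$$

and $c\le4/b$. If $k\asymp1$ and $b\to\infty$, a constant imbalance in any interplay group requires $I=\Omega(m\ln(n/m))$.

## 3 ATTAINING THE BOUNDS VIA EXPLICIT LEARNERS

**Intuition.** When nearby balls overlap heavily, a single bit can describe the coverage of many nodes. When they hardly overlap, the learner has to name individual training nodes. Proofs for this section are in Appendix C.

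**Verbatim memorization.** Given $x\in[0,1]^V$, keep each $s_i$ independently with probability $x_{s_i}$. Set $\ell_v=0$ if $B(v)$ contains a kept node, and $\ell_v=1$ otherwise. If labels are constant on balls, this is $L$-hop label propagation from the kept nodes, with abstention counted as an error.

**Proposition 1** *If $\langle x\rangle\le\rho\le1$, the memorizer has $\Delta\ge J(x)$ and $I\le\rho m\ln(n/m)+m$.*

**Probing.** This learner fixes $\lceil n/b\rceil$ probe nodes and records which of them are far. The loss at each node is the bit of the probe whose ball overlaps its own the most.

**Proposition 2** *If all balls have size $b$, there is a choice of probes for which*

$$I\le\lceil m/k\rceil\ln2,\qquad \Delta\ge k\,(1-k/m)^{2m-2}\,(c/2-k/m).$$

**A linear GCN.** Let $a=2h+1$ for an integer $h\ge1$. Take two disjoint cycles of length $2am$, with labels $y_v=+1$ on one and $y_v=-1$ on the other. Join nodes at cyclic distance at most $h$.

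Give the nodes independent $\mathcal N(0,\mathbf I_D)$ features, which carry no label signal. Let $z_v$ be the sum of the features in the closed neighborhood of $v$, divided by $\sqrt a$. Predict $\operatorname{sign}(z_v^\top w)$, where

$$w\sim Q_S=\mathcal N\Big(m^{-1/2}\sum_iy_{s_i}z_{s_i},\ \mathbf I_D\Big).$$

The mean is one gradient step from zero on the logistic loss.

**Proposition 3** *Let $L=2$ and $1\le D\le m$, and use the 0–1 loss. Then $5/12\le k<1/2$ and, on average over the features, $I\le D$ and $\Delta\ge2^{-12}\sqrt{D/m}$.*

Gradient training therefore attains Lemma 1 up to a constant on these graphs, however large $n/m=4a$ is.

## 4 RESULTS ON GRAPH FAMILIES

### 4.1 SETUPS

We consider sequences $(G,L,m)$ with $m\to\infty$ and $k\to\kappa\in(0,\infty)$. For equal ball sizes, this is the regime in which both the near group and the far group contain a constant fraction of the nodes.

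**Definition 3 (Tree-like sequence)** *A sequence is tree-like if $b\to\infty$ and, for every $\xi\in(0,1/3)$,*

$$\big(R(b^{-1/2+\xi})+1\big)\ln b=o(m).$$

The definition allows some large eigenvalues, so the graphs may have communities or be disconnected.

**Lemma 3** *The following sequences are tree-like.*

1. *Any $d$-regular graphs with $d\ge3$, $b\to\infty$ and $\operatorname{girth}/L\to\infty$. The degree may be fixed or growing.*
2. *With probability tending to one, and for $L=1$, stochastic block models with a fixed number of classes and edge probabilities $\Theta(d/n)$, where $\ln n\le d\le n/\ln^2n$.*

### 4.2 MAIN RESULTS

**Theorem 3 (Exact price on tree-like graphs)** *Along a tree-like sequence, for every fixed $\rho\in[0,1]$,*

$$\sup\{\Delta: I\le\rho\,m\ln(n/m)\}=\Psi(\rho)+o(1),\tag{7}$$

*and verbatim memorizers attain this value. If all balls have equal size, then for every fixed $\delta\in(0,1-e^{-\kappa})$,*

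$$\operatorname{Price}(\delta)=\Big(\frac1\kappa\ln\frac1{1-\delta}+o(1)\Big)\,m\ln\frac nm .\tag{8}$$

The unordered training sample has entropy at most $m\ln(n/m)+O(m)$. Thus Eq. 8 says what fraction of the whole training set must be remembered. The fraction tends to one as $\delta$ approaches its largest possible limit, $1-e^{-\kappa}$.

**Theorem 4 (Dichotomy)** *Suppose that within each graph all balls have equal size. There are learners with $I=O(m)$ and $\liminf\Delta>0$ if and only if $\liminf c>0$.*

The proofs are in Appendix D.

### 4.3 FURTHER STUDY AND DISCUSSION

**Consequence for PAC-Bayesian explanations.** By Eqs. 1 and 7, a posterior with expected KL divergence $o(m\ln(n/m))$ has $\Delta\le o(1)$ on tree-like graphs. Any disadvantage that it shows on far nodes also appears on the placebo far nodes. This range extends well beyond divergence of order $m$, where the usual PAC-Bayesian bounds become vacuous. The conclusion applies to every architecture, including graph transformers and global workspaces.

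**Genuine imbalance costs more than overfitting.** Let the losses be zero on $S$ and independent fair bits elsewhere. When $m=o(n)$, the train–test gap is about $1/2$, while $I\le m\ln2$. On tree-like graphs, extending an advantage from training nodes to their neighbors costs a further factor of order $\ln(n/m)$.

**Genuine imbalance exposes training nodes.** In the setting of Eq. 8, fix $\xi\in(0,1/3)$ and apply Theorem 1 with $\lambda=b^{-1/2+\xi}$ and $\Lambda=b^{1-3\xi}$. An excess error rate $\delta$ forces

$$\rho_\Lambda\ge\frac1\kappa\ln\frac1{1-\delta}-o(1).$$

An observer who knows the data, the learning rule, the losses and the earlier training nodes can therefore place the next training node in a list of $O(mb^{3\xi})$ candidates, with at least this average success probability. We make no claim that the list is efficiently computable.

## 5 CONCLUSION AND FURTHER DISCUSSION

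A placebo training set divides structure imbalance into a part explained by neighborhood sizes and a part that requires information about the split. A constant amount of the second part can cost $\Theta(m)$ nats on clustered graphs. On tree-like graphs it costs a constant fraction of the entropy of the training set, and verbatim memorization is asymptotically the cheapest way to produce it.

**Limitations.** We assume independent uniform sampling and bound averages over splits. Fixed and class-stratified splits are not covered. The error terms decay slowly, so we make no numerical claim about small benchmarks. The exact constant concerns the zero-interplay group; for other groups we prove only Theorem 2. **Broader Impact.** A placebo comparison needs no retraining and can accompany any plot of accuracy against distance. A large difference from the placebo indicates a possible privacy risk as well as a disparity in accuracy.

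# A RELATED WORKS

**Structure imbalance in GNNs.** Ma et al. (2021) bound subgroup error through aggregated-feature distance, and Mao et al. (2023) add differences in homophily. Sun et al. (2024) use interplay, while Park et al. (2026) use optimal transport. Han et al. (2023) measure the bias empirically and propose a correction. These works do not determine the information that the bias requires. Yang et al. (2024) relate GNN training to label propagation, which is the mechanism behind Proposition 3. Shirzad & Sutherland (2026) observe that shared memory on a fixed graph acts as a stored parameter.

**Information-theoretic generalization bounds.** Xu & Raginsky (2017) bound the generalization gap by order $\sqrt{I/m}$, and Tang & Liu (2024) give transductive versions. Kuzborskij & Szepesvári (2019) extend PAC-Bayesian bounds to nonlinear statistics. The size $\langle Z\rangle$ of the far group is a metric missing mass, whose concentration is studied by Maurer (2022). Our exact law concerns the range $I\gg m$, where bounds of order $\sqrt{I/m}$ give no information.

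**Memorization.** Brown et al. (2021) and Attias et al. (2024) construct tasks on which accurate learning requires extensive memorization. Here the requirement comes from an accuracy disparity, and it holds for all features and labels. Jamadandi et al. (2025) and Khosla (2026) study memorization and membership inference in GNNs.

**Sources of the methods.** Subtracting the expectation under a fresh random assignment is the recentering idea of Borusyak & Hull (2023). Replacing arbitrary side information by a few fully revealed coordinates resembles presampling in cryptography (Unruh, 2007; Coretti et al., 2018). Covering the span of the large eigenvalues follows the threshold-rank method of Arora et al. (2010).

# B PROOFS IN SECTION 2

A random variable $X$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{\theta X}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. We use three standard facts (Boucheron et al., 2013).

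**Lemma 4 (Standard inequalities)**

1. *A sum of $m$ martingale differences, each lying conditionally in an interval of length $a$, has variance proxy $ma^2/4$. So does a centered function of $m$ independent variables that changes by at most $a$ when one variable changes.*
2. *The maximum of $N$ variables with variance proxy $\sigma^2$ has expectation at most $\sqrt{2\sigma^2\ln N}$.*
3. *For distributions $Q,Q_0$ and bounded $\phi$, we have $\mathbb E_Q\phi\le\mathcal D_{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^\phi$.*

**Lemma 5 (Covering)** *Let $0<\lambda\le1$ and $\eta\ge\lambda$. Suppose that every element of $\mathcal G\subset\mathbb R^V$ has norm at most $2$ and lies within $\eta$ of a fixed $r$-dimensional subspace. Then $\mathcal G$ contains a $4\eta$-net of itself with at most $(5/\lambda)^r$ elements.*

*Proof.* By the volume bound, the radius-$2$ ball of the subspace is covered by at most $(1+4/\lambda)^r$ balls of radius $\lambda$. Every element of $\mathcal G$ is within $2\eta$ of one of their centers. For each center, choose one such element if there is any. $\square$

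## B.1 PROOFS OF LEMMAS 1 AND 2

Fix $h\in[0,1]^V$. Adding $s_i$ to the other training nodes decreases $\langle h,Z\rangle$ by an amount in $[0,b/n]=[0,k/m]$. By Lemma 4(1),

$$\langle h,Z-\pi\rangle\ \text{ has variance proxy }\ k^2/(4m).\tag{9}$$

Apply Lemma 4(3) to the law of $S$ given $\ell$, and average over $\ell$. This gives $\theta\Delta\le I+\theta^2k^2/(8m)$ for all real $\theta$. Optimizing proves Lemma 1.

For Lemma 2, let $K_i$ be the KL divergence of the law of $s_i$ given $\mathcal F_{i-1}$ from the uniform law. Independence of the $s_i$ and the chain rule give $\sum_i\mathbb EK_i=I$. Lemma 4(3), with $\phi=\mathbb 1_{H_i}\ln\Lambda$, gives

$$\Pr(s_i\in H_i\mid\mathcal F_{i-1})\ln\Lambda\le K_i+\ln(1+\Lambda|H_i|/n)\le K_i+\ln2 .$$

Take expectations and average over $i$. $\square$

## B.2 PROOF OF THEOREM 1

The function $J$ is concave and $k$-Lipschitz in $\|\cdot\|_1$. Hence $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$. Rescaling a feasible $x$ shows that $\Psi$ is also $k$-Lipschitz.

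Put $u_i=q_i\mathbb 1_{V\setminus H_i}$ and $u=\frac1m\sum_iu_i$. Since $0\le u_i\le\Lambda$ and $\langle u_i\rangle\le1$,

$$\|u_i\|\le\sqrt\Lambda,\qquad\|u\|\le\sqrt\Lambda,\qquad\mathbb E[1-\langle u\rangle]=\rho_\Lambda .\tag{10}$$

Let $\tau=\sqrt{(R(\lambda)+1)\ln(5/\lambda)/m}$, and define

$$\mathcal G=\{\mathbf Ph+\theta\mathbf 1:h\in[-1,1]^V,\ |\theta|\le1\}.$$

Its elements have entries in $[-2,2]$. They lie within $\lambda$ of the span of $\mathbf 1$ and the eigenvectors counted by $R(\lambda)$. By Lemma 5, there is a deterministic $4\lambda$-net $\mathcal N\subset\mathcal G$ with $\ln|\mathcal N|\le m\tau^2$.

**Step 1: Remove the loss vector.** Fix $v$ and put

$$\alpha_i=\frac km(\mathbf Pu_i)_v=\Pr(s_i\in B(v)\setminus H_i\mid\mathcal F_{i-1}),\qquad W_j=\prod_{i\le j}\mathbb 1[s_i\notin B(v)]\,e^{\alpha_i}.$$

Then $\mathbb E[W_j\mid\mathcal F_{j-1}]\le W_{j-1}(1-\alpha_j)e^{\alpha_j}\le W_{j-1}$. The loss $\ell_v$ is nonnegative and $\mathcal F_0$-measurable, so

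$$\mathbb E\ell_v\ge\mathbb E[\ell_vW_m]=\mathbb E\big[\ell_vZ_ve^{k(\mathbf Pu)_v}\big].$$

Define $F(z)_v=(1-\pi_ve^{kz_v})_+$. Each coordinate takes values in $[0,1]$ and is $k$-Lipschitz in $z_v$. The last display and $0\le\ell_v\le1$ imply

$$\mathbb E[\ell_v(Z_v-\pi_v)]\le\mathbb E\big[\ell_vZ_v(1-\pi_ve^{k(\mathbf Pu)_v})\big]\le\mathbb E[Z_vF(\mathbf Pu)_v].$$

Averaging over $v$ gives

$$\Delta\le\mathbb E\langle Z,F(\mathbf Pu)\rangle .\tag{11}$$

**Step 2: Replace $u$ by a function bounded by one.** Let $y$ be the minimizer of least norm in

$$\mathcal E=\min_{y\in[0,1]^V}\big\{\|\mathbf P(u-y)\|_1+|\langle u-y\rangle|\big\}.$$

Since $\mathbf P$ is symmetric, the objective equals $\max_{\psi\in\mathcal G}\langle\psi,u-y\rangle$. Both sets are compact and convex, so the minimax theorem gives

$$\mathcal E=\max_{\psi\in\mathcal G}\big\{\langle\psi,u\rangle-\langle\psi_+\rangle\big\}.$$

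By Eq. 10, replacing $\psi$ by its nearest net point costs at most $4\lambda(\sqrt\Lambda+1)$. Using also $0\le u_i\le q_i$, we obtain

$$\mathcal E\le8\lambda\sqrt\Lambda+\max_{\psi\in\mathcal N}\Big\{\frac1m\sum_i\langle\psi_+,q_i\rangle-\langle\psi_+\rangle\Big\}.$$

For each fixed $\psi$, the expression in braces equals

$$\frac1m\sum_i\big(\mathbb E[\psi_+(s_i)\mid\mathcal F_{i-1}]-\psi_+(s_i)\big)+\frac1m\sum_i\big(\psi_+(s_i)-\langle\psi_+\rangle\big).$$

The first average consists of martingale differences, and the second of independent centered variables. Since $0\le\psi_+\le2$, each average has variance proxy $1/m$. Applying Lemma 4(2) to each gives

$$\mathbb E\mathcal E\le8\lambda\sqrt\Lambda+2\sqrt2\,\tau .\tag{12}$$

**Step 3: Replace $Z$ by its mean.** The random vector $\mathbf Py$ belongs to $\mathcal G$. Replacing it by its nearest net point changes $\langle Z-\pi,F(\mathbf Py)\rangle$ by at most $4k\lambda$. Eq. 9 and Lemma 4(2) therefore give

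$$\mathbb E\langle Z-\pi,F(\mathbf Py)\rangle\le4k\lambda+k\tau/\sqrt2 .\tag{13}$$

**Step 4: Collect the terms.** With $p_v=|B(v)|/n\le k/m$,

$$\pi_ve^{k(\mathbf P\mathbf 1)_v}=\big((1-p_v)e^{p_v}\big)^m\ge(1-p_v^2)^m\ge1-\min\{1,k^2/m\}\ge1-k\tau .$$

Consequently, $F(\mathbf Py)\le1-e^{-k\mathbf P(\mathbf 1-y)}+k\tau$ entrywise. It follows that

$$\langle\pi,F(\mathbf Py)\rangle\le J(\mathbf 1-y)+k\tau\le\Psi(1-\langle u\rangle)+k|\langle u-y\rangle|+k\tau .\tag{14}$$

Also, $\langle Z,F(\mathbf Pu)\rangle\le\langle Z,F(\mathbf Py)\rangle+k\|\mathbf P(u-y)\|_1$. Combining this with Eqs. 11, 13 and 14 gives

$$\Delta\le\mathbb E\Psi(1-\langle u\rangle)+k\,\mathbb E\mathcal E+4k\lambda+(1+1/\sqrt2)k\tau .$$

By concavity and Eq. 10, the first term is at most $\Psi(\rho_\Lambda)$. Eq. 12 and $2\sqrt2+1+1/\sqrt2<5$ now give Eq. 5. $\square$

## B.3 PROOF OF THEOREM 2

Replacing $g$ by $1-g$ reverses the sign of $\Delta_g$, so an upper bound suffices. Randomly permute the training nodes after $\ell$ has been generated. This preserves $\Delta_g$ and the law of $S$, and cannot increase $I$. We may thus assume that the $s_i$ are exchangeable given $\ell$.

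Let $\mathbf A_j$ be the indicator matrix of pairs at distance exactly $j$. For $h=(h_0,\dots,h_L)$ with $h_j\in\mathbb R^V$, define

$$\mathbf Th=\frac1b\sum_{j=0}^L\mathbf A_jh_j,\qquad\mathcal G=\{\mathbf Th:\text{every }h_j\in[-1,1]^V\}.$$

Elements of $\mathcal G$ have entries in $[-1,1]$.

Given $s_1,\dots,s_{i-1}$, we can write

$$\mathbb E[g_v\mid s_1,\dots,s_i]=\gamma_{v,i}\big(\min\{\operatorname{dist}(v,s_i),L+1\}\big),$$

where $\gamma_{v,i}$ takes values in $[0,1]$. Let $\psi_i=\mathbf Th$ for $h_j(v)=\ell_v(\gamma_{v,i}(j)-\gamma_{v,i}(L+1))$. Then $\psi_i\in\mathcal G$ is $\mathcal F_{i-1}$-measurable. Summing the Doob martingale increments of each $g_v$ gives

$$\Delta_g=\frac km\sum_{i=1}^m\mathbb E\big[\psi_i(s_i)-\langle\psi_i\rangle\big].\tag{15}$$

Entrywise, $0\le\sum_j\mathbf A_j^2\le\mathbf M^2$. Hence the fourth powers of the singular values of $\mathbf T$ sum to at most $\operatorname{tr}\mathbf M^4/b^4=cm/k$. At most $\lambda m/k$ of these singular values exceed $\lambda=c^{1/5}$. With $\eta=\lambda\sqrt{L+1}$, Lemma 5 gives a $4\eta$-net $\mathcal N\subset\mathcal G$ satisfying

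$$\ln|\mathcal N|\le(\lambda m/k)\ln(5/\lambda).$$

Let $\hat\psi_i$ be the net point nearest to $\psi_i$. By exchangeability, $\mathbb E\hat\psi_i(s_i)=\mathbb E\hat\psi_i(s_j)$ for every $j\ge i$. Lemma 4 gives

$$\mathbb E[\hat\psi_i(s_i)-\langle\hat\psi_i\rangle]\le\mathbb E\max_{\psi\in\mathcal N}\frac{\sum_{j\ge i}(\psi(s_j)-\langle\psi\rangle)}{m-i+1}\le\sqrt{\frac{2\ln|\mathcal N|}{m-i+1}} .$$

The average of these bounds over $i$ is at most $\sqrt{8\ln|\mathcal N|/m}$.

The remainder $\zeta_i=\psi_i-\hat\psi_i$ has entries in $[-2,2]$ and norm at most $4\eta$. Take $\Lambda=1/\lambda$ and split according to whether $s_i\in H_i$. By Eq. 10,

$$\mathbb E[\zeta_i(s_i)-\langle\zeta_i\rangle]\le2\Pr(s_i\in H_i)+\mathbb E\langle\zeta_i,u_i-\mathbf 1\rangle\le2\Pr(s_i\in H_i)+8\eta\sqrt\Lambda .$$

Substituting both estimates into Eq. 15 yields

$$\Delta_g\le2k\rho_\Lambda+8k\sqrt{(L+1)\lambda}+\sqrt{8k\lambda\ln(5/\lambda)} .$$

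Lemma 2 and $\lambda=c^{1/5}$ give Eq. 6. $\square$

# C PROOFS IN SECTION 3

**Proof of Proposition 1.** Every far node has loss one, so

$$\mathbb E[\ell_v(Z_v-\pi_v)]=\pi_v\Big(1-\big(1-\tfrac km(\mathbf Px)_v\big)^m\Big)\ge\pi_v\big(1-e^{-k(\mathbf Px)_v}\big).$$

The loss vector is determined by the kept set, whose expected size is at most $\rho m$. A bit of mean $p$ has entropy at most $p\ln(e/p)$, which is concave and increasing on $[0,1]$. Subadditivity of entropy therefore gives

$$I\le\rho m\ln\frac{en}{\rho m}\le\rho m\ln\frac nm+m .\qquad\square$$

**Proof of Proposition 2.** Put $p=b/n=k/m$ and $N=\lceil1/p\rceil$. Draw independent uniform probes $t_1,\dots,t_N$. For a fixed $v$, let $o_j=|B(v)\cap B(t_j)|/b$. Then $\mathbb Eo_j=p$, and the average of $\mathbb Eo_j^2$ over $v$ is $cp$.

Since $0\le o_j\le1$, independence and Jensen's inequality give

$$\mathbb E\max_jo_j\ge\sum_j\mathbb E\frac{o_j^2}{1+\sum_{l\ne j}o_l}\ge\frac{N\,\mathbb Eo_1^2}{1+(N-1)p}\ge\frac{\mathbb Eo_1^2}{2p}.$$

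We can thus fix probes for which the best overlap averages at least $c/2$ over $v$. Set $\ell_v=Z_{t(v)}$, where $t(v)$ is the best probe for $v$. Then $I\le N\ln2$.

If the overlap is $o$, convexity of $z\mapsto z^m$ gives

$$\operatorname{Cov}(Z_{t(v)},Z_v)=(1-2p+po)^m-(1-p)^{2m}\ge k(1-p)^{2m-2}(o-p).$$

Average over $v$. $\square$

**Proof of Proposition 3.** Here $n=4am$ and $b=2a-1$. This gives the stated range of $k$, and $\pi_v\ge1-k\ge1/2$.

Let $\Gamma(v,t)$ be the number of nodes common to the closed one-hop neighborhoods of $v$ and $t$, divided by $a$. Then $\operatorname{Cov}(z_v,z_t)=\Gamma(v,t)\mathbf I_D$ and $\sum_t\Gamma(v,t)=a$. Moreover, $\Gamma$ exceeds $1/2$ at distance at most one and vanishes beyond distance two. In particular, it vanishes between classes.

The sum $\Sigma=\sum_{i,j}\Gamma(s_i,s_j)$ has mean $m+m(m-1)a/n\le5m/4$. For the prior $\mathcal N(0,\mathbf I_D)$, the mean KL divergence is $D\,\mathbb E\Sigma/(2m)\le D$. Eq. 1 proves the information bound.

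Given $S$, the coordinates of $(y_vz_v,w)$ are independent centered Gaussian pairs with correlation

$$r_v=\frac{\sum_i\Gamma(v,s_i)}{\sqrt{\Sigma+m}}\in[0,1).$$

Let $\Phi$ be the standard normal distribution function, and $\chi$ the length of a standard Gaussian vector in $\mathbb R^D$. Conditioning on $w$ shows that, given $S$, the accuracy at $v$ is

$$\mathbb E_\chi\,\Phi\big(r_v\chi/\sqrt{1-r_v^2}\big).$$

This is always at least $1/2$, and equals $1/2$ when $v$ is far. Averaging also over the features, we get $\mathbb E[\ell_v(Z_v-\pi_v)]=\pi_v(1/2-\mathbb E\ell_v)$.

With probability at least $1-e^{-1/4}-1/12>1/8$, some training node is within one hop of $v$ and $\Sigma<15m$. On this event $r_v\ge1/(8\sqrt m)$. The Paley–Zygmund inequality gives $\Pr(\chi^2\ge D/4)\ge3/16$, and $\Phi(z)-1/2\ge z/3$ on $[0,1]$. Therefore the mean imbalance is at least

$$\frac12\cdot\frac18\cdot\frac3{16}\cdot\frac13\cdot\frac1{16}\sqrt{\frac Dm}=2^{-12}\sqrt{\frac Dm}.\qquad\square$$

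# D PROOFS IN SECTION 4

**Proof of Lemma 3.** For part 1, orient the infinite $d$-regular tree toward an end. Give each node the weight $(d-1)^{\text{height}/2}$, with height increasing toward that end.

From a given node, at most $(d-1)^{l-j}$ paths of length $l$ go up $j$ steps and then down. Each multiplies the weight by $(d-1)^{j-l/2}$. By the Schur test, the distance-$l$ operator has norm at most $(l+1)(d-1)^{l/2}$. The ball operator of the tree therefore has norm at most $(L+1)^2\sqrt b$.

Fix $\xi$ and put $r=\lceil2/\xi\rceil$. Eventually the girth exceeds $2rL$. Then $\mathbf M$ is the same degree-$L$ polynomial in the adjacency matrix as on the tree, and the diagonal of $\mathbf M^{2r}$ also agrees with that of the tree. Since $L\le\log_2b$, taking the trace gives

$$1\le R(b^{-1/2+\xi})\le n\big((L+1)^2b^{-\xi}\big)^{2r}\le\frac n{b^2}=\frac m{kb}$$

for large $b$. The lower bound holds because $\mathbf P\mathbf 1=\mathbf 1$. This verifies Definition 3.

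For part 2, we use Theorem 5.2 of Lei & Rinaldo (2015). It states that if edges are independent, with probabilities $O(d/n)$ and $d\ge\ln n$, then the adjacency matrix satisfies $\|\mathbf A-\mathbb E\mathbf A\|_{\rm op}=O(\sqrt d)$ with probability tending to one.

Chernoff's bound gives $b=\Theta(d)$ with probability tending to one. Thus $\mathbf M=\mathbf A+\mathbf I$ is within $O(\sqrt b)$ of a matrix of bounded rank. Weyl's inequality gives $R(b^{-1/2+\xi})=O(1)$. Finally, $m\asymp n/d\ge\ln^2n$, so $\ln b=o(m)$. $\square$

**Proof of Theorem 3.** Fix $\xi\in(0,1/3)$, and apply Theorem 1 with $\lambda=b^{-1/2+\xi}$ and $\Lambda=b^{1-3\xi}$. The first error term is $O(b^{-\xi/2})$. The second tends to zero by Definition 3.

Since $\ln b=\ln(n/m)+O(1)$, Lemma 2 gives $\rho_\Lambda\le\rho/(1-3\xi)+o(1)$, uniformly over learners within the budget. The function $\Psi$ is $k$-Lipschitz, so letting $\xi\downarrow0$ proves the upper bound in Eq. 7.

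For the lower bound, the case $\rho=0$ is attained by a constant loss vector. For $\rho>0$, put $\rho'=\rho-1/\ln(n/m)$, which is eventually positive. Apply Proposition 1 to a maximizer defining $\Psi(\rho')$. This memorizer has $I\le\rho m\ln(n/m)$ and $\Delta\ge\Psi(\rho)-o(1)$.

For equal ball sizes, Eqs. 4 and 7 show that the largest achievable excess error rate tends to $1-e^{-\kappa\rho}$. This function is continuous and strictly increasing on $[0,1]$. Inverting it gives Eq. 8. $\square$

**Proof of Theorem 4.** If $\liminf c>0$, Proposition 2 supplies the required learners.

Otherwise, pass to a subsequence on which $c\to0$. Put $\lambda=c^{1/5}$ and $\Lambda=1/\lambda$. Then

$$1\le R(\lambda)\le\lambda^{-4}\operatorname{tr}\mathbf P^4=\lambda m/k,$$

so both error terms in Theorem 1 tend to zero. Lemma 2 and $\Psi(\rho)\le k\rho$ give

$$\Delta\le\frac{5k\,(I/m+\ln2)}{\ln(1/c)}+o(1).$$

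The right side tends to zero whenever $I=O(m)$. $\square$
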